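# Sparse SOS Representations over Symmetric Cones: The Exact Order of Products that Replaces the Archimedean Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Kojima and Muramatsu proved a sparse SOS (sum of squares) representation for positive polynomials under symmetric cone constraints. They assume the running intersection property, and that every block of constraints is compact and Archimedean. We determine exactly what it costs to remove the Archimedean assumption. For a block with $d$ variables and a cone of rank $r$, it suffices to admit products of the constraint up to an order $\kappa(r,d)\le\min\{\lceil r/2\rceil,d\}$, which is defined by parity decision trees. For every cone and every $d$, each smaller order fails on some compact instance. In particular, the assumption can always be deleted, with no products, if and only if $r\le2$ or $d=1$. This covers one second-order cone constraint of any dimension per block. We also weaken compactness of a block to properness over the variables it shares with later blocks, and we show that the multipliers can be taken to be polynomials in the constraint. For scalar constraints in $d$ variables, it follows that Schmüdgen's theorem needs only products of at most $d$ constraints.

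**Key words.**

Polynomial Optimization Problem, Symmetric Cone, Euclidean Jordan Algebra, Sum of Squares, Sparsity, Semiordering, Parity Decision Tree

## 1 Main result

Let $I_1,\dots,I_m$ be nonempty subsets of $\{1,\dots,n\}$. Put $d_j=|I_j|$ and $x_{I_j}=(x_i:i\in I_j)$. Let $(\mathcal E_j,\circ)$ be a Euclidean Jordan algebra of rank $r_j$, with identity $e_j$, associative inner product $\bullet$ and symmetric cone $\mathcal E_{j+}$. For real polynomials $f_j\in\mathbb R[x_{I_j}]$ and $\mathcal E_j$-valued polynomials $g_j\in\mathcal E_j[x_{I_j}]$, we study the POP (polynomial optimization problem)

$$\langle POP\rangle\qquad\text{minimize }\sum_{j=1}^m f_j(x_{I_j})\quad\text{subject to } g_j(x_{I_j})\in\mathcal E_{j+}\quad(j=1,\dots,m).$$

SOS relaxations over symmetric cones go back to Kojima and Muramatsu [13]. For scalar constraints, the sparse relaxation is due to Waki, Kim, Kojima and Muramatsu [22], and its convergence to Lasserre [16]; see also [8]. The note [14] joined these two lines of work. Our purpose is to strengthen its main theorem.

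Let $K_j\subset\mathbb R^{I_j}$ be the set defined by the $j$th constraint, and let $K\subset\mathbb R^n$ be the feasible region. Put $S_j=I_j\cap\bigcup_{i>j}I_i$, so that $S_m=\emptyset$. We call a closed set $X\subset\mathbb R^{I_j}$ *proper over $S_j$* if $\{x\in X:\|x_{S_j}\|\le R\}$ is compact for every $R$. We make two assumptions:

$$\textstyle\bigcup_jI_j=\{1,\dots,n\},\ \text{ and for each } j<m \text{ there is } i>j \text{ with } S_j\subset I_i, \tag{1}$$

$$K_j\text{ is proper over }S_j\quad(j=1,\dots,m). \tag{2}$$

Condition (1) is the running intersection property. Condition (2) holds if every $K_j$ is compact. Together they bound $x_{I_m},x_{I_{m-1}},\dots,x_{I_1}$ in turn, so $K$ is compact.

As an example, take the constraints

$$\|(x_j-x_{j+1}^2,\ x_{j+1})\|\le1+2x_{j+1}\quad(j=1,\dots,n-1),\qquad 1-x_n^2\ge0, \tag{3}$$

with $I_j=\{j,j+1\}$ for $j<n$ and $I_n=\{n\}$. Conditions (1) and (2) hold, although $K_1,\dots,K_{n-1}$ are unbounded.

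We next describe the certificates. If $A$ is a symmetric polynomial matrix or operator in $x_{I_j}$, let $\Sigma_j(A)$ be the set of finite sums of polynomials $q^TAq$, where $q$ is a polynomial vector in $x_{I_j}$. Let $L(g_j)$ be the operator $w\mapsto g_j\circ w$, and let $G_j$ be the $r_j\times r_j$ matrix

$$G_j=\big(e_j\bullet g_j^{\,a+b+1}\big)_{0\le a,b<r_j}.$$

Write $\wedge^lG_j$ for the matrix of its $l\times l$ minors. For an *order* $k\ge1$, define

$$\mathcal C_j^k=\sum_{l=0}^k\Sigma_j\big(L(g_j)^{\otimes l}\big),\qquad \mathcal D_j^k=\sum_{l=0}^{\min\{k,r_j\}}\Sigma_j\big(\wedge^lG_j\big).$$

The terms with $l=0$ are the ordinary sums of squares. We will see that $\mathcal D_j^k\subset\mathcal C_j^k$. Two special cases explain the definition.

- The cone $\mathcal C_j^1$ is the one used in [14]. It consists of the polynomials $\sigma+g_j\bullet\sum_iw_i\circ w_i$ with $\sigma$ an SOS and $w_i\in\mathcal E_j[x_{I_j}]$. In $\mathcal D^1_j$, each $w_i$ must be a polynomial combination of $e_j,g_j,\dots,g_j^{r_j-1}$.
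- If $\mathcal E_{j+}=\mathbb R_+^{r_j}$, then $\mathcal C_j^k$ consists of the SOS combinations of products of at most $k$ of the scalar constraints.

The order that we need is a combinatorial quantity. Let $\phi$ be a function from an affine space over $\mathbb F_2$ to $\{\pm1\}$. We call $\phi$ *$0$-balanced* if $\phi=(-1)^\chi$ for a nonconstant affine function $\chi$. For $h\ge1$, we call $\phi$ *$h$-balanced* if it is $(h-1)$-balanced, or if its domain is the disjoint union of two affine hyperplanes on each of which it is $(h-1)$-balanced. In other words, a decision tree asks at most $h$ parity questions, and $\phi$ is $0$-balanced on each leaf. Let $|z|$ be the number of nonzero entries of $z\in\mathbb F_2^r$. Define

$$\kappa(r,d)=\min\{k\ge1:\ \text{no $(d-1)$-balanced function on }\mathbb F_2^r\text{ equals $1$ at all $z$ with }|z|\le k\}.$$

**Theorem 1** *Assume (1) and (2). Suppose that for each $j$ the integer $k_j\ge1$ satisfies at least one of the following conditions:*

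*(a) $k_j\ge\kappa(r_j,d_j)$;*

*(b) there is $p_j\in\mathcal C_j^{k_j}$ such that $\{p_j\ge0\}$ is proper over $S_j$.*

*Then every $a\in\sum_j\mathbb R[x_{I_j}]$ that is positive on $K$ lies in $\sum_j\mathcal D_j^{k_j}$, and hence in $\sum_j\mathcal C_j^{k_j}$.*

The threshold in (a) cannot be lowered for any cone or any number of variables. This is so already for $m=1$, where we omit the index $j$.

**Theorem 2** *Let $\mathcal E$ be any Euclidean Jordan algebra of rank $r$, and let $1\le k<\kappa(r,d)$. Then there is $g\in\mathcal E[x_1,\dots,x_d]$ such that $K$ is compact with nonempty interior, while $N-\|x\|^2\notin\mathcal C^k$ for every $N\in\mathbb R$.*

**Proposition 3**

1. *$\lceil\min\{r,d+1\}/2\rceil\le\kappa(r,d)\le\min\{\lceil r/2\rceil,d\}$. If $d\ge3$, then also $\kappa(r,d)\le d-1$.*
2. *Let $k\ge1$. If $r\ge2k+1$ and $2^d$ does not divide $(2k)!$, then $\kappa(r,d)>k$.*
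3. *For $k\ge1$, we have $\kappa(2k+1,d)\le k$ if and only if $2^d$ divides $(2k)!$.*

Thus $\kappa(r,d)=\lceil r/2\rceil$ whenever $r\le d+1$. For $d=1,2,3,4,5$ and every $r$, the number $\kappa(r,d)$ is the minimum of $\lceil r/2\rceil$ and $1,2,2,3,4$, respectively. The case of order one reads as follows.

**Corollary 4** *Assume (1) and (2), and suppose that $r_j\le2$ or $d_j=1$ for each $j$. Then every $a\in\sum_j\mathbb R[x_{I_j}]$ that is positive on $K$ lies in $\sum_j\mathcal C_j^1$. For each algebra of rank at least $3$ and each $d\ge2$, this conclusion fails for some compact instance with $m=1$.*

Theorem 1 of [14] gives $a\in\sum_j\mathcal C_j^1$ under (1), provided that $K\neq\emptyset$, each $K_j$ is compact, and each $\mathcal C_j^1$ contains a polynomial $p_j$ with $\{p_j\ge0\}$ compact. The last requirement is the Archimedean assumption. Case (b) with $k_j=1$ contains that theorem, with weaker hypotheses and a more restricted certificate. Case (a) needs no Archimedean assumption. A second-order cone of any dimension has rank two, so Corollary 4 applies to (3).

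The closest earlier work is by Jacobi and Prestel [11], and concerns $m=1$ and $\mathcal E_+=\mathbb R^r_+$. Schmüdgen's theorem [21] uses all $2^r$ products of the constraints. Jacobi and Prestel showed that $2^{r-1}+1$ products suffice, which yields the order $\lceil r/2\rceil$. They also showed that two constraints need no products, whereas three may. We build on their use of semiorderings and valuations; see also [18]. For matrix constraints, a Schmüdgen theorem with a full preordering is given in [5], and bounded linear matrix inequalities are known to be Archimedean [12]. The more recent degree bounds for Putinar-type certificates, in the sparse case [15], the matrix case [10] and the dense scalar case [2, 23], take the Archimedean property as a hypothesis. To our knowledge, the exact order $\kappa(r,d)$ and its bound in terms of $d$ alone are new even for dense scalar problems. For instance, in three variables pairwise products suffice for any number of constraints.

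Section 2 contains the proofs. Section 3 derives a convergent sparse SDP (semidefinite programming) relaxation, and Section 4 discusses extensions and limits.

## 2 Proof

### 2.1 Jordan algebras, quadratic modules and signs

When we work with one block, we omit the index $j$. We then write $x=(x_1,\dots,x_d)$, denote the set of sums of squares in $\mathbb R[x]$ by $\Sigma$, and put

$$t=\|x\|^2,\qquad u=\|x_S\|^2,\qquad P_N=(2+u)^N\quad(N=1,2,\dots).$$

If $S=\emptyset$, then $u=0$.

The following facts can be found in [7]. The powers of an element of $\mathcal E$ span an associative algebra. Every $y\in\mathcal E$ satisfies a monic equation of degree $r$ whose coefficients are polynomials in $y$. It has a decomposition $y=\sum_{i=1}^r\lambda_ic_i$ with a Jordan frame $c_1,\dots,c_r$. Moreover, $y\in\mathcal E_+$ if and only if all $\lambda_i\ge0$, if and only if $L(y)\succeq0$. In particular, $y^2\bullet w^2\ge0$ for all $y,w$.

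Let $Vq=\sum_{a<r}q_ag^a$. Then $G=V^TL(g)V$. Since $\wedge^lG$ is the restriction of $G^{\otimes l}$ to the antisymmetric tensors, we get $\mathcal D^k\subset\mathcal C^k$. The elements of both cones are nonnegative wherever $g(x)\in\mathcal E_+$. If $g(x)=\sum_i\lambda_ic_i$, then

$$q^TG(x)q=\sum_i\lambda_i\Big(\sum_aq_a\lambda_i^a\Big)^2\,c_i\bullet c_i .$$

By interpolation at the distinct $\lambda_i$,

$$g(x)\in\mathcal E_+\iff G(x)\succeq0. \tag{4}$$

For an arbitrary symmetric polynomial matrix $G$, we write $\mathcal D^k(G)$ for the cone defined by the same formula as $\mathcal D^k$.

A *quadratic module* is a set $M\subset\mathbb R[x]$ with $1\in M$, $M+M\subset M$ and $\Sigma M\subset M$. The cones $\mathcal C^k$ and $\mathcal D^k(G)$ are quadratic modules.

All fields below, other than $\mathbb F_2$, contain $\mathbb R$, and $\operatorname{trdeg}$ is the transcendence degree over $\mathbb R$. A *sign* on a field $F$ is a map $s:F^\times\to\{\pm1\}$ such that

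$$s(-a)=-s(a),\qquad s(ab^2)=s(a),\qquad s(a+b)=s(a)\ \text{ if }s(a)=s(b).$$

We put $s(0)=0$. A sign with $s(1)=1$ is a *semiordering*. It need not be multiplicative. A field with a sign is formally real, and the only signs on $\mathbb R$ are $\pm\operatorname{sgn}$.

We use five standard results.

**(F1)** If $M$ is a quadratic module and $-1\notin M$, then there are a field $F=\mathbb R(\xi_1,\dots,\xi_d)$ and a semiordering $s$ on $F$ with $s(p(\xi))\ge0$ for all $p\in M$ [18, Section 5.1].

**(F2)** Let $v$ be a valuation of $F$, trivial on $\mathbb R$, with value group $\Gamma$ and residue field $\bar F$. Then $\operatorname{trdeg}\bar F+\dim_{\mathbb Q}(\Gamma\otimes\mathbb Q)\le\operatorname{trdeg}F$. If the right side is finite and $v$ is nontrivial, then $v$ has a nontrivial coarsening with values in $\mathbb R$ [6].

**(F3)** (Baer–Krull [6].) An ordering of $F$ is *compatible* with $v$ if $1+\epsilon>0$ whenever $v(\epsilon)>0$. Suppose that $v(b_1),\dots,v(b_h)$ are linearly independent in $\Gamma/2\Gamma$. Then every ordering of $\bar F$ is induced by a compatible ordering of $F$ in which all $b_i$ are positive.

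**(F4)** Tarski's transfer principle holds for real closed fields. Finitely many polynomials are simultaneously positive at some real point if and only if they are simultaneously positive in some ordering of $\mathbb R(x)$. A semialgebraic function of one variable grows at most polynomially at infinity [3].

**(F5)** (Putinar [19].) If a finitely generated quadratic module contains $C-t$ for some $C\in\mathbb R$, then it contains every polynomial that is positive on the set where its generators are nonnegative.

### 2.2 Proof of Theorem 1

An *unbounded point* of a quadratic module $M$ is a triple $(F,\xi,s)$, where $\operatorname{trdeg}F\le d$, $\xi\in F^d$, and $s$ is a semiordering on $F$ such that

$$s(p(\xi))\ge0\quad(p\in M),\qquad s\big((t-P_N)(\xi)\big)\ge0\quad(N=1,2,\dots).$$

We deduce the theorem from three lemmas, which are proved in Sections 2.3–2.5.

**Lemma 5** *Let $G$ be a symmetric $r\times r$ polynomial matrix such that $\{G\succeq0\}$ is proper over $S$. If $k\ge\kappa(r,d)$, then $\mathcal D^k(G)$ has no unbounded point.*

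**Lemma 6** *Every unbounded point of $\mathcal D^k$ is an unbounded point of $\mathcal C^k$.*

**Lemma 7** *Suppose that $M=\mathcal D^k(G)$ has no unbounded point. Let $R>0$, and let $b\in\mathbb R[x]$ be positive on $\{G\succeq0,\ u\le R\}$. Then $b-\theta(u)\in M$ for some univariate polynomial $\theta$ that is positive on $[0,R]$.*

We first check that no $\mathcal D_j^{k_j}$ has an unbounded point. In case (a), this follows from (2), (4) and Lemma 5. In case (b), Lemma 6 would turn such a point into an unbounded point of $\Sigma+\Sigma p_j$. This is excluded by Lemma 5 for the $1\times1$ matrix $(p_j)$, since $\kappa(1,d)=1$. Hence Lemma 7 applies to every block.

We now use induction on $m$. If $m=1$, then $u=0$, and Lemma 7 shows that $a$ is a positive constant plus an element of $\mathcal D_1^{k_1}$.

Let $m>1$. Write $a=a_1+a'$ with $a_1\in\mathbb R[x_{I_1}]$ and $a'\in\sum_{j\ge2}\mathbb R[x_{I_j}]$. Let $K'$ be the feasible region of the constraints $2,\dots,m$, in the variables indexed by $\bigcup_{j\ge2}I_j$. It is compact. Choose $R>0$ with $u=\|x_{S_1}\|^2\le R$ on $K'$, and let $X$ be the compact set $K_1\cap\{u\le R\}$.

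Fix $y\in\mathbb R^{S_1}$ with $\|y\|^2\le R$. A point of $X$ and a point of $K'$ that both lie over $y$ combine to a point of $K$. So there is $c_y\in\mathbb R$ such that $a_1>c_y$ on the fibre of $X$ over $y$, and $a'>-c_y$ on the fibre of $K'$ over $y$. This remains true if a fibre is empty. By compactness, the same inequalities hold on the fibres over a neighbourhood of $y$. A partition of unity, followed by Weierstrass approximation, gives $c\in\mathbb R[x_{S_1}]$ with

$$a_1-c>0\ \text{ on }X,\qquad a'+c>0\ \text{ on }K'.$$

(This splitting step follows the idea of [8].)

By Lemma 7, $a_1-c-\theta(u)\in\mathcal D_1^{k_1}$ for some $\theta$ positive on $[0,R]$. The remainder $a'+c+\theta(u)$ is positive on $K'$, and it lies in $\sum_{j\ge2}\mathbb R[x_{I_j}]$ by (1). By induction it lies in $\sum_{j\ge2}\mathcal D_j^{k_j}$. This proves Theorem 1.

### 2.3 Proof of Lemma 5

The first step belongs to Prestel's theory of semiorderings [18]. We include a proof.

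**Lemma 8** *Let $s$ be a sign on a field $F\ne\mathbb R$ of finite transcendence degree. There is a nontrivial valuation $v:F^\times\to\mathbb R$, trivial on $\mathbb R$, such that $s(b(1+\epsilon))=s(b)$ whenever $v(\epsilon)>0$.*

*Proof:* We may assume $s(1)=1$. Write $a<b$ if $s(b-a)=1$. This is a total order on the additive group of $F$, and multiplication by a nonzero square preserves it. In particular, $a>0$ implies $1/a>0$. The identity

$$\frac1a-\frac1b=\frac1{a^2}\Big(\frac1a+\frac1{b-a}\Big)^{-1}$$

shows that $0<a<b$ implies $1/b<1/a$. Hence, for real $N$, the inequalities $0<a<N$ imply $a^2<Na<N^2$.

Let $O$ be the set of $a$ with $|a|<N$ for some real $N>0$. Let $\mathfrak m$ be the set of $a$ with $|a|<1/N$ for all real $N>0$. The real vector space $O$ is closed under squaring, so it is a ring. For $a\neq0$, we have $a\notin O$ if and only if $1/a\in\mathfrak m$. Thus $O$ is a valuation ring with maximal ideal $\mathfrak m$. Completeness of $\mathbb R$ gives $O=\mathbb R+\mathfrak m$, so $O\ne F$. Let $v$ be a nontrivial real-valued coarsening, as in (F2). Then $v(a)>0$ implies $a\in\mathfrak m$.

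It suffices to treat $b>0$. Apply the preceding paragraph to the semiordering $a\mapsto s(ba)$. It shows that

$$\mathfrak m_b=\{a:\ |ba|<b/N\text{ for all real }N>0\}$$

is the maximal ideal of a valuation ring. Put $c=1$ if $b\ge1$, and $c=b$ otherwise. Then $c^2\le b$, so $(c^2/b)\,\mathfrak m\subset\mathfrak m_b$. If $v(\epsilon)>0$, then $v(\epsilon^lb/c^2)>0$ for large $l$, whence $\epsilon^l\in\mathfrak m_b$. Therefore $\epsilon\in\mathfrak m_b$, and $b(1+\epsilon)>0$. □

For this valuation and each $b\in F^\times$, the formula

$$s_b(\bar a)=s(ba)\qquad(v(a)=0)$$

defines a sign on the residue field $\bar F$. It is well defined by Lemma 8. The third axiom holds because two residues of equal sign cannot add up to zero. In particular, $\bar F$ is formally real.

The next lemma connects signs with decision trees.

**Lemma 9** *Let $d\ge1$, and let $s$ be a sign on a field $F$ with $\operatorname{trdeg}F\le d$. Let $W$ be a finite-dimensional $\mathbb F_2$-space and $\delta:W\to F^\times/F^{\times2}$ a homomorphism. Assume that no ordering of $F$ makes all of $\delta(W)$ positive. Then the function $\phi(w)=s(\delta(w))$ is $(d-1)$-balanced. If $F\neq\mathbb R$, the assumption is needed only for the orderings compatible with the valuation $v$ of Lemma 8.*

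*Proof:* We use induction on $\operatorname{trdeg}F$. If $F=\mathbb R$, then $\operatorname{sgn}\delta(w)=(-1)^{\chi(w)}$ for a nonzero linear form $\chi$, so $\phi$ is $0$-balanced.

Let $F\neq\mathbb R$. Let $W_0$ be the kernel of the map $W\to\Gamma/2\Gamma$ induced by $v$ and $\delta$, and let $h$ be its codimension. Elements of $\Gamma$ that are independent modulo $2\Gamma$ are independent over $\mathbb Q$. So by (F2), the number $d'=\operatorname{trdeg}\bar F$ satisfies $d'+h\le d$ and $d'<\operatorname{trdeg}F$.

Each class in $\delta(W_0)$ has a representative of value zero. Taking its residue defines a homomorphism $\bar\delta:W_0\to\bar F^\times/\bar F^{\times2}$. No ordering of $\bar F$ makes $\bar\delta(W_0)$ positive. Otherwise (F3), applied to a basis of a complement of $W_0$, would give a compatible ordering of $F$ that makes $\delta(W)$ positive.

If $b$ represents $\delta(w)$, then

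$$\phi(w+w_0)=s_b(\bar\delta(w_0))\qquad(w_0\in W_0). \tag{5}$$

Suppose that $d'\ge1$. By induction, $\phi$ is $(d'-1)$-balanced on each coset of $W_0$. The coset is determined by $h$ parity questions. So $\phi$ is $(h+d'-1)$-balanced, as required.

Suppose that $d'=0$, so $\bar F=\mathbb R$. Then (5) reads $\phi(w+w_0)=\phi(w)(-1)^{\chi(w_0)}$, with the same nonzero linear form $\chi$ for all $w$. If $h=0$, we are done. Otherwise choose $w_*\notin W_0$. For $i\in\{0,1\}$,

$$\phi(w+iw_*+w_0)=\phi(w)\,\big(\phi(w)\phi(w+w_*)\big)^i\,(-1)^{\chi(w_0)} .$$

So $\phi$ is $0$-balanced on each coset of $W_0+\mathbb F_2w_*$. Hence it is $(h-1)$-balanced, and $h\le d$. □

We now prove Lemma 5. Suppose that unbounded points exist, and choose one, $(F,\xi,s)$, with $\operatorname{trdeg}F$ minimal. We have $F\ne\mathbb R$, because $P_N\ge2^N$ at real points. Take $v$ from Lemma 8.

If $v(\xi_i)\ge0$ for all $i$, then $(\bar F,\bar\xi,s_1)$ is an unbounded point of smaller transcendence degree. So some $v(\xi_i)$ is negative. Since $\bar F$ is formally real, $v(t(\xi))<0$.

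If $v(2+u(\xi))<0$, then $v(P_N(\xi))<v(t(\xi))$ for large $N$. Lemma 8 then gives $s((t-P_N)(\xi))=s(-P_N(\xi))=-1$, which is impossible. Hence $v(P_N(\xi))\ge0>v(t(\xi))$ for all $N$. It follows that $t(\xi)>P_N(\xi)$ for all $N$ in every ordering compatible with $v$.

By properness, the function $R\mapsto\max(\{0\}\cup\{t(x):G(x)\succeq0,\ u(x)\le R\})$ is finite. It is also nondecreasing and semialgebraic. By (F4), there is $N$ such that $G(x)\succeq0$ implies $t(x)\le P_N(x)$, and this implication transfers to every real closed field. Therefore $G(\xi)$ is not positive semidefinite in any ordering compatible with $v$.

Diagonalize $G(\xi)$ over $\mathbb R(\xi)$ and clear denominators. This gives a nonsingular matrix $T$ with entries in $\mathbb R[\xi]$ such that

$$T^TG(\xi)T=\operatorname{diag}(\alpha_1,\dots,\alpha_{r'},0,\dots,0),\qquad\alpha_i\ne0. \tag{6}$$

For $z\in\{0,1\}^{r'}$, write $\alpha^z=\prod_i\alpha_i^{z_i}$. Let $q$ be the exterior product of the columns of $T$ selected by $z$. The Cauchy–Binet formula gives $q^T(\wedge^{|z|}G(\xi))q=\alpha^z$. Hence

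$$s(\alpha^z)=1\qquad(|z|\le k). \tag{7}$$

No compatible ordering makes all $\alpha_i$ positive. By Lemma 9, the function $z\mapsto s(\alpha^z)$ is $(d-1)$-balanced on $\mathbb F_2^{r'}$. Its composition with the coordinate projection $\mathbb F_2^r\to\mathbb F_2^{r'}$ is $(d-1)$-balanced and equals $1$ for $|z|\le k$. This contradicts $k\ge\kappa(r,d)$, and Lemma 5 is proved.

### 2.4 Proof of Lemma 6

Let $(F,\xi,s)$ be an unbounded point of $\mathcal D^k$. The derivation of (6) and (7) applies to it. Put $\gamma=g(\xi)\in\mathcal E\otimes F$. We claim that for every $w\in\mathcal E\otimes F$,

$$\gamma\bullet w^2=\sum_i\sigma_i\alpha_i\quad\text{for some sums of squares }\sigma_i\in F. \tag{8}$$

As Hillar and Nie [9] do for matrices, we work in the commutative associative algebra $B=F[\gamma]$. It is spanned by $e,\gamma,\dots,\gamma^{r-1}$. Since $F$ is formally real, $b\bullet b=0$ implies $b=0$. As $b\bullet b=e\bullet b^2$, the algebra $B$ has no nonzero nilpotents, so it is a product of fields. The form $\bullet$ is nondegenerate on $B$. Hence there is $\beta\in B$ with

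$$b\bullet\beta=b\bullet w^2\qquad(b\in B).$$

Let $\psi:B\to F'$ be an $F$-algebra homomorphism into a real closed field. By the same reasoning, $B\otimes_FF'\subset\mathcal E\otimes F'$ is a product of fields. So it contains a nonzero idempotent $c$ with $b\circ c=\psi(b)c$ for all $b\in B$. Then

$$\psi(\beta)\,c\bullet c=\beta\bullet c=w^2\bullet c^2\ge0,$$

where the inequality is transferred from $\mathbb R$. Thus $\beta$ is nonnegative in every ordering of every factor of $B$. By the Artin–Schreier theorem, $\beta=\sum_ib_i^2$ with $b_i\in B$. Consequently $\gamma\bullet w^2=\sum_i\gamma\bullet b_i^2$ is a sum of values of the quadratic form $G(\xi)$. Now (6) gives (8).

Diagonalize the quadratic form $w\mapsto w\bullet L(\gamma)w=\gamma\bullet w^2$ over $F$. Its diagonal entries have the form (8). So for $l\le k$, every value of the form $L(\gamma)^{\otimes l}$ is a combination of the $\alpha^z$ with $|z|\le k$, whose coefficients are sums of squares. By (7), its sign is nonnegative. This proves Lemma 6.

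### 2.5 Proof of Lemma 7

We begin with an observation on an arbitrary quadratic module $M'$:

$$\text{if } Q-t\in M'\text{ for some }Q\in\mathbb R[u],\text{ then for each }p\in\mathbb R[x]\text{ there is }Q_p\in\mathbb R[u]\text{ with }Q_p-p\in M'. \tag{9}$$

To see this, let $H$ be the set of $p$ such that $A-p^2\in M'$ for some $A\in\mathbb R[u]$. We may always take $A$ to be a square, because $((A+1)/2)^2-A$ is a square. The set $H$ contains the constants and the variables. It is closed under sums and products, by the identities

$$2A+2A'-(p+p')^2=2(A-p^2)+2(A'-p'^2)+(p-p')^2,$$

$$AA'-(pp')^2=A'(A-p^2)+p^2(A'-p'^2).$$

So $H=\mathbb R[x]$. Since $(1+p^2)/2-p$ is a square, (9) follows.

Next we show that $M$ satisfies the hypothesis of (9). We use the device of Berr and Wörmann [1], in a relative form as in [17]. The quadratic modules $M+\Sigma\cdot(t-P_N)$ increase with $N$, because $P_{N+1}-P_N\in\Sigma$. Since $M$ has no unbounded point, (F1) shows that their union contains $-1$. Thus, for some $P=P_N$, $\sigma\in\Sigma$ and $\mu\in M$,

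$$\eta:=1+\mu=\sigma(P-t).$$

Both $\eta$ and $\eta(P-t)=\sigma(P-t)^2$ lie in $M$. Hence $\eta M'\subset M$ for $M'=\Sigma+\Sigma\cdot(P-t)$. Also $\eta P-t=\eta(P-t)+\mu t\in M$. By (9), $A-\eta\in M'$ for some $A\in\mathbb R[u]$, so

$$A^2-\eta^2=2\eta(A-\eta)+(A-\eta)^2\in M.$$

With $Q=(A^2+P^2)/2\in\mathbb R[u]$, we obtain

$$Q-t=\tfrac12(A^2-\eta^2)+\tfrac12(\eta-P)^2+(\eta P-t)\in M.$$

The set $Y=\{u\le R,\ t\le Q\}$ is compact and contains $\{G\succeq0,\ u\le R\}$. Choose $\epsilon>0$ with $b>\epsilon$ on the latter set. At each point of the compact set $Y\cap\{b\le\epsilon\}$, we have $q^TGq<0$ for some constant vector $q$. So there are finitely many constant vectors $q_i$ such that $b-\epsilon>0$ on $Y\cap\bigcap_i\{q_i^TGq_i\ge0\}$.

Let $C$ be an upper bound for $Q$ on $0\le u\le R$. The Markov–Lukács theorem and $u\in\Sigma$ give $C-Q\in\Sigma+\Sigma\cdot(R-u)$. Therefore the quadratic module generated by $R-u$, $Q-t$ and the $q_i^TGq_i$ contains $C-t$. By (F5),

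$$b-\epsilon=\mu'+\sigma'(R-u),\qquad\mu'\in M,\ \sigma'\in\Sigma.$$

It remains to remove the last term. By (9), choose $Q'\in\mathbb R[u]$ with $Q'-\sigma'\in M$. For a positive even integer $l$, put $\psi=(R/l)(u/R)^l\in\Sigma$. Since $y^l\ge1+l(y-1)$ for all real $y$, the polynomial $R-u+\psi$ is nonnegative for all real values of $u$. So it lies in $\Sigma$, and

$$b-(\epsilon-\psi Q')=\mu'+\sigma'(R-u+\psi)+\psi(Q'-\sigma')\in M.$$

For $0\le u\le R$, we have $0\le\psi\le R/l$. Hence $\theta=\epsilon-\psi Q'$ is positive there when $l$ is large. This proves Lemma 7.

### 2.6 Proof of Theorem 2

We need a converse to Lemma 9. It uses the following standard construction [18]. Let $s_0,s_1$ be signs on a field $F$, and let $b\in\mathbb R$. Expand a nonzero element of $F(y)$ in powers of $y-b$. If its lowest term is $c(y-b)^i$, give it the sign $s_{i\bmod2}(c)$. This defines a sign on $F(y)$, because lowest terms of equal sign cannot cancel. The same construction works with the highest term $cy^i$ of the expansion at infinity.

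**Lemma 10** *Let $\phi$ be a $(d-1)$-balanced function on a finite-dimensional $\mathbb F_2$-space $W$, and let $F=\mathbb R(x_1,\dots,x_{d-1})$. There are a linear form $\ell$ on $W$ (possibly zero), a homomorphism $\delta:W\to F^\times/F^{\times2}$ and signs $s_0,s_1$ on $F$ such that*

1. *$\phi(w)=s_{\ell(w)}(\delta(w))$ for all $w\in W$;*
2. *no ordering of $F$ makes all of $\delta(\ker\ell)$ positive.*

*Proof:* If $d=1$, then $\phi=\phi(0)(-1)^\chi$ with a nonzero linear form $\chi$. Take $\ell=0$, $\delta=(-1)^\chi$ and $s_0=s_1=\phi(0)\operatorname{sgn}$.

Let $d\ge2$. If $\phi$ is $(d-2)$-balanced, put $\ell=0$ and $w_*=0$. Otherwise let $\ell$ be the first question of a tree for $\phi$, and choose $w_*$ with $\ell(w_*)=1$. In both cases, the functions $\phi_b(w)=\phi(w+bw_*)$, $b\in\{0,1\}$, are $(d-2)$-balanced on $W_0=\ker\ell$. Induction gives data $(\ell_b,\delta_b,s_{b0},s_{b1})$ for them over $\mathbb R(x_1,\dots,x_{d-2})$.

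Put $y=x_{d-1}$. Let $s_b$ be the sign on $F$ built from $s_{b0},s_{b1}$ and lowest terms at $y=b$. Fix a basis $(w_i)$ of $W_0$. Choose polynomials $\alpha_{bi}\in\mathbb R[x_1,\dots,x_{d-2}]$ representing $\delta_b(w_i)$, and put

$$\mu_{bi}=(y-b)^{\ell_b(w_i)}\alpha_{bi},$$

where the exponent is read in $\{0,1\}$. By property 1,

$$s_b\Big(\prod_i\mu_{bi}^{z_i}\Big)=\phi_b\Big(\sum_iz_iw_i\Big). \tag{10}$$

For fixed $b$, the $\mu_{bi}$ are not all positive at any real point. Otherwise (F4) would give an ordering in which they are all positive, and it would make $\delta_b(\ker\ell_b)$ positive.

We now glue the two families. By the Chinese remainder theorem, there are polynomials $\pi_i,q_{0i},q_{1i}$ with $\pi_i=\mu_{bi}+(y-b)^2q_{bi}$ for $b=0,1$. Put

$$\alpha_i=\pi_i-4y^2(y-1)^2\,(1+q_{0i}^2+q_{1i}^2).$$

The lowest term of $\alpha_i$ at $y=b$ is $\mu_{bi}$. So (10) holds with $\alpha_i$ in place of $\mu_{bi}$.

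Where $y\le1/2$, we have $4(y-1)^2\ge1$, and hence $\alpha_i-\mu_{0i}\le y^2(q_{0i}-1-q_{0i}^2)\le0$. In the same way, $\alpha_i\le\mu_{1i}$ where $y\ge1/2$. Thus the $\alpha_i$ are not all positive at any real point. By (F4), they are not all positive in any ordering.

Define $\delta$ by $\delta(w_i)=\alpha_i$ and $\delta(w_*)=1$. Both properties follow. □

Now let $1\le k<\kappa(r,d)$. There is a $(d-1)$-balanced function $\phi$ on $\mathbb F_2^r$ with $\phi(z)=1$ for $|z|\le k$. Apply Lemma 10 to it. Let $w_1,\dots,w_r$ be the standard basis, and let $\alpha_i\in\mathbb R[x_1,\dots,x_{d-1}]$ represent $\delta(w_i)$. Fix a Jordan frame $c_1,\dots,c_r$ of $\mathcal E$, and put

$$\mu_i=x_d^{\,4+\ell(w_i)}\alpha_i,\qquad\gamma_i=\mu_i+1-\|x\|^2,\qquad g=\sum_{i=1}^r\gamma_ic_i .$$

Then $K=\{\gamma_1\ge0,\dots,\gamma_r\ge0\}$. It contains a neighbourhood of the origin, because $\gamma_i(0)=1$. By property 2 and (F4), the $\mu_i$ are nowhere all positive. So $K$ lies in the unit ball.

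Let $s$ be the sign on $\mathbb R(x)$ built from $s_0,s_1$ and highest terms in $x_d$. The highest term of $\gamma_i$ is $\mu_i$. Hence $s(\gamma^z)=\phi(z)=1$ for $|z|\le k$, and in particular $s(1)=1$. We have

$$L(g)^{\otimes l}=\sum_{i_1,\dots,i_l}\gamma_{i_1}\cdots\gamma_{i_l}\;L(c_{i_1})\otimes\cdots\otimes L(c_{i_l}),$$

and the constant operators on the right are positive semidefinite. Therefore $\mathcal C^k\subset\sum_{|z|\le k}\Sigma\gamma^z$, and $s\ge0$ on $\mathcal C^k$. On the other hand, $s(N-\|x\|^2)=s(-x_d^2)=-1$ for every $N$. This proves Theorem 2.

### 2.7 Proof of Proposition 3

*Upper bounds in part 1.* Let $\phi$ be $(d-1)$-balanced on $\mathbb F_2^r$, with $\phi(z)=1$ for $|z|\le k$. Fix a tree for $\phi$.

The function $\phi$ equals $1$ on exactly half of each leaf, and hence on half of $\mathbb F_2^r$. If $2k\ge r$, more than half of all points satisfy $|z|\le k$. So $2k<r$, which proves $\kappa\le\lceil r/2\rceil$.

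Let $C$ be the leaf containing $0$. It is a subspace defined by $h\le d-1$ independent linear forms. On it, $\phi=(-1)^\chi$ for a linear form $\chi$. Choose $w\in C$ with $\chi(w)=1$ and $|w|$ minimal, and let $U$ be its support. The $h$ forms together with $\chi$ define an injective map on $\mathbb F_2^U$, since adding a nonzero kernel element to $w$ would lower $|w|$. Hence

$$k<|w|\le h+1\le d,$$

which proves $\kappa\le d$.

Suppose now that $k=d-1\ge2$. Then $h=k$ and $|U|=k+1$. The $k$ forms map $\mathbb F_2^U$ onto $\mathbb F_2^k$, with kernel $\{0,w\}$. The sibling $C'$ of $C$ in the tree is a coset of $C$. It has depth $k$, so it is also a leaf.

The coset $C'$ contains two points $z,z+w$ supported in $U$. Neither equals $w$, so both have weight at most $k$. For each $i\notin U$, it contains two points whose support outside $U$ is $\{i\}$. Their weights add up to $k+3$, so one of them has weight at most $\lfloor(k+3)/2\rfloor\le k$. We have found $r-k+1$ affinely independent points of $C'$ at which $\phi=1$. Since $\dim C'=r-k$, the function $\phi$ is constant on this leaf, a contradiction. So $\kappa\le d-1$ for $d\ge3$.

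*Part 2.* Let $\nu(k)$ be the number of ones in the binary expansion of $k$. By Legendre's formula, the exponent of $2$ is $2k-\nu(k)$ in $(2k)!$, and $\nu(k)$ in $\binom{2k}k$. The hypothesis therefore says that $d-1\ge2k-\nu(k)$. By ignoring coordinates, we may assume $r=2k+1$.

Let $\phi$ be the majority function, equal to $1$ for $|z|\le k$ and to $-1$ otherwise. We use the comparison strategy analysed by Saks and Werman [20]. Start with $r$ singleton groups of coordinates, all called live. While two live groups have equal size, ask for the sum of one coordinate from each, and merge them. The merged group is live if the answer is $0$, and dead otherwise.

The vector $z$ is constant on each live group, and has equally many zeros and ones on each dead group. At the end there is a live group, since $r$ is odd. The sizes of the live groups are distinct powers of two. So $\phi(z)=(-1)^{z_i}$ for any $i$ in the largest live group.

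Flipping all coordinates of one group preserves all earlier answers. Hence each question, and also the final function $z_i$, is nonconstant at its node. All group sizes are powers of two, so at least $\nu(r)=\nu(k)+1$ groups remain. Thus at most $2k-\nu(k)$ questions are asked. So $\phi$ is $(d-1)$-balanced, and $\kappa(r,d)>k$.

*Lower bound in part 1.* Since $\nu(k)\ge1$, part 2 applies whenever $k\ge1$ and $2k+1\le\min\{r,d+1\}$. This gives the bound.

*Part 3.* One direction is part 2. For the other we use a divisibility argument, as in [4]. Let $d\le2k-\nu(k)$. Suppose that a $(d-1)$-balanced function $\phi$ on $\mathbb F_2^{2k+1}$ equals $1$ for $|z|\le k$. These points form half of the space, so $\phi$ is the majority function. Therefore

$$\sum_z(-1)^{|z|}\phi(z)=2\sum_{i\le k}(-1)^i\binom{2k+1}i=2(-1)^k\binom{2k}k .$$

The sum over one leaf is $0$, or plus or minus the size of the leaf. So it is divisible by $2^{2k+2-d}$. This gives $2k+2-d\le1+\nu(k)$, a contradiction. Proposition 3 is proved.

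By part 1, $\kappa(r,d)=1$ exactly when $r\le2$ or $d=1$. Corollary 4 now follows from Theorems 1 and 2.

## 3 A sparse SOS and SDP relaxation with products

Let $f=\sum_jf_j$, and fix orders $k_j$. Let $\mathcal D_{j,\omega}^{k_j}$ be the part of $\mathcal D_j^{k_j}$ obtained from vectors $q$ of degree at most $\omega$. Consider

$$\langle SOS\rangle_\omega\qquad\text{maximize }\zeta\quad\text{subject to } f-\zeta\in\sum_{j=1}^m\mathcal D^{k_j}_{j,\omega}.$$

This is an SDP. It has one matrix variable of size $\binom{r_j}l\binom{d_j+\omega}{d_j}$ for each $j$ and each $0\le l\le\min\{k_j,r_j\}$. Let $\zeta_\omega$ be its supremum, and let $\zeta^*$ be the optimal value of $\langle POP\rangle$, with $\zeta^*=+\infty$ if $K=\emptyset$.

**Theorem 11** *If the hypotheses of Theorem 1 hold, then $\zeta_\omega$ is nondecreasing in $\omega$ and converges to $\zeta^*$. In particular, this is so under (1) and (2) alone when $k_j=\min\{\lceil r_j/2\rceil,d_j\}$.*

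*Proof:* The cones grow with $\omega$, and their elements are nonnegative on $K$. So $\zeta_\omega\le\zeta_{\omega+1}\le\zeta^*$. If $\zeta<\zeta^*$, then $f-\zeta$ is positive on $K$. By Theorem 1, $\zeta$ is feasible for all large $\omega$. The last assertion follows from Proposition 3. □

Below the order $\kappa$, the relaxation can fail completely. For the constraint of Theorem 2 and $f=-\|x\|^2$, it is infeasible for every $\omega$.

The matrix sizes depend on the rank of the cone and not on its dimension. Consider a second-order cone constraint $g_0\ge\|\bar g\|$, with the standard inner product. The multipliers in $\mathcal D^1$ are squares of elements $(q_0,q_1\bar g)$ with scalar polynomials $q_0,q_1$. The constraint therefore enters only through the matrix

$$\begin{pmatrix}g_0&\|\bar g\|^2\\ \|\bar g\|^2&g_0\|\bar g\|^2\end{pmatrix}.$$

For example (3), these $2\times2$ matrices and the constraint $1-x_n^2\ge0$ give a convergent relaxation, with no products and no added bounds on the variables.

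## 4 Concluding remarks

In case (a), the proof that $a\in\sum_j\mathcal D_j^{k_j}$ uses the Jordan algebra only through (4). It therefore applies to arbitrary polynomial matrix inequalities $G_j\succeq0$ of size $r_j$, with the cones $\mathcal D^{k_j}(G_j)$. It also applies when $g_j$ is required to lie in the hyperbolicity cone of a hyperbolic polynomial of degree $r_j$. In that case one takes $(G_j)_{ab}=\sum_i\lambda_i^{a+b+1}$, where the $\lambda_i$ are the hyperbolic eigenvalues of $g_j(x_{I_j})$. These entries are polynomials by Newton's identities, and (4) again follows by interpolation.

Let $m=1$, and let a nonempty compact set be defined by $r$ scalar constraints in $d$ variables. Theorem 1 shows that the products of at most $\kappa(r,d)$ constraints generate an Archimedean quadratic module. For fixed $d$, there are $O(r^d)$ such products. The bound of [23, Theorem 1.1], also announced in [2], applies to this module. For fixed data, it gives certificates for $f-\zeta^*+\epsilon$ of degree $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ as $\epsilon\to0$. We have not proved degree bounds in the general setting of Theorem 1.

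Theorems 1 and 2 identify the optimal order for all $r$ and $d$, and each value $\kappa(r,d)$ can be found by a finite search. We do not have a closed formula for all of them. When $d\ge6$ and $r$ is large, Proposition 3 leaves a gap of less than a factor of two. Closing it is a question about parity decision trees alone.
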